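\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\atantwo}{atan2}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ii}{{\rm i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\to}}

\title{A short derivation of the bias and variance of local polynomial estimators for circular responses}
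\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional bias and variance of local polynomial estimators of a mean direction, given a covariate in $\mathbb{R}^d$, are revisited. A short, self-contained proof of the expansions of Meil\'an-Vila, Francisco-Fern\'andez, Crujeiras and Panzera is obtained by rotating the responses and expanding one complex logarithm. The same argument yields both moments, for every polynomial degree. It also shows that the original bias formulas omit a term of order $1/(n|\bH|)$, where $\bH$ is the bandwidth matrix. Complete expansions are proved under the original assumptions. For local constant and local linear fits, they reduce to the original ones when $n|\bH|\tr(\bH^2)\to\infty$, and this condition is shown to be necessary.
\end{abstract}

\section{Introduction}
\label{intro}

Wind directions and animal headings are measured on the circle, where an average is formed by adding unit vectors and taking the direction of the sum \citep{mardia}. When such a response depends on covariates, its mean direction can be estimated by smoothing its sine and its cosine and applying the function atan2 to the two fits. This last step is nonlinear, so the moments of the estimator do not follow immediately from the theory for real-valued responses.

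Estimators of this kind are due to \citet{dimarzio}, for one covariate. \citet{meilan}, referred to below as MFCP, gave the conditional bias and variance of the Nadaraya--Watson (NW) and local linear (LL) versions in any dimension (their Theorems 1 and 2), and of the quadratic and cubic versions in dimension one (their Theorems 3 and 4). Their proof imports the moments of the sine and cosine fits from the Euclidean theory and expands both atan2 and its square in two variables. The covariance of the two fits is then computed for each degree, and the result is converted into circular quantities through identities for derivatives and second moments. Expansions of atan2 are also used by \citet{woolsey} for a covariate measured with error, where terms of the order of the variance are kept in the bias, and by \citet{mixed} for mixed covariates. Projected smoothers on general manifolds are studied in \citet{lin}.

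In this note, the estimation error is written as the argument of a complex weighted average whose conditional mean is close to $1$. Once this mean is factored out, two terms of the series for $\log(1+z)$ give the bias and the variance for arbitrary local weights. The expansion of the squared function, the covariance calculation for each degree and the conversion identities are no longer needed. No result on kernel regression is assumed, and all remainders are bounded.

The ingredients are classical. Measuring angles from the true mean direction is the usual way of studying the sample mean direction \citep{mardia}, whose bias of order $1/n$ under skewness can be found in \citet{pewsey}. Approximating a phase error by the imaginary part of a relative error is familiar in signal processing \citep{tretter}. Controlling the remainder through boundedness and higher moments goes back at least to \citet{cramer}, and the treatment of the weights follows the equivalent kernel approach of \citet{ruppert} and \citet{fan}. The contribution here is to combine them into a short proof, which also determines for which bandwidths the formulas of MFCP hold.

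Section \ref{sec:model} introduces the model and the rotation. The results are stated in Section \ref{sec:est}: for general weights in Section \ref{sec:gen}, for the NW and LL estimators in Section \ref{sec:main}, and for higher degrees in Section \ref{sec:high}. Proofs are collected in the Appendix.

\section{The regression model and its rotated form}
\label{sec:model}

Consider independent copies $(\bX_k,\Theta_k)$, $k=1,\dots,n$, of a pair $(\bX,\Theta)$, where $\bX$ has density $f$ on $\mathbb{R}^d$ and
\[
\Theta=[m(\bX)+\varepsilon]\ ({\rm mod}\ 2\pi),\quad
\E(\sin\varepsilon\mid\bX=\bt)=0,\quad
\ell(\bt)=\E(\cos\varepsilon\mid\bX=\bt)>0.
\]
Put $\sigma_1^2(\bt)=\E(\sin^2\varepsilon\mid\bX=\bt)$ and $\sigma_{12}(\bt)=\E(\sin\varepsilon\cos\varepsilon\mid\bX=\bt)$. The regression functions $m_1$ of $\sin\Theta$ and $m_2$ of $\cos\Theta$ satisfy $m_2+\ii m_1=\ell e^{\ii m}$. Hence $\ell$ and a local real-valued version of $m$ are as smooth as $m_1$ and $m_2$. The gradient $\nabla m$ and the Hessian $\mathcal{H}_m$ refer to this version.

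Fix an interior point $\bx$ of the support of $f$. For real weights $w_k$ depending only on the design $\bX_1,\dots,\bX_n$, the estimator is
\begin{equation}\label{est}
\hat m(\bx)=\atantwo\Big(\sum_k w_k\sin\Theta_k,\ \sum_k w_k\cos\Theta_k\Big),
\end{equation}
with any fixed value assigned to $\atantwo(0,0)$. Rotating the responses by $-m(\bx)$ gives
\begin{equation}\label{rot}
\hat m(\bx)-m(\bx)=A(Z),\qquad
Z=\frac{1}{\ell(\bx)}\sum_k w_k e^{\ii[\Theta_k-m(\bx)]},
\end{equation}
where $A$ is the principal argument, provided that $\hat m(\bx)$ is represented in $(m(\bx)-\pi,m(\bx)+\pi]$. Any other half-open interval of length $2\pi$ with $m(\bx)$ in its interior may be used, since all that is needed is that $A$ be bounded and agree with the principal argument near $1$.

Below, $\E_n$ and $\Var_n$ denote the mean and the variance given the design. Notice that
\begin{equation}\label{r}
\im\E_n Z=\sum_k w_k r(\bX_k),\qquad
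r(\bt)=\frac{\ell(\bt)}{\ell(\bx)}\sin[m(\bt)-m(\bx)].
\end{equation}
The function $r$, which also occurs in the categorical part of the bias in \citet{mixed}, will account for the whole smoothing bias.

\section{Properties of the estimators}
\label{sec:est}

The nonlinearity of (\ref{est}) is dealt with first, with no reference to kernels or derivatives. Local polynomial weights are then substituted in the result.

\subsection{Estimators with general weights}
\label{sec:gen}

\begin{prop}\label{pro1}
Let $m_1$, $m_2$, $\sigma_1^2$ and $\sigma_{12}$ be continuous at $\bx$. Suppose that $w_k=0$ whenever $\|\bX_k-\bx\|>h$, where $h\to0$, and that
\[
\sum_k w_k\toP1,\qquad \sum_k|w_k|=\OP(1),\qquad v=\sum_k w_k^2\toP0.
\]
Then
\begin{align}
\E_n[\hat m(\bx)-m(\bx)]&=[1+\oP(1)]\sum_k w_k r(\bX_k)-\frac{\sigma_{12}(\bx)}{\ell^2(\bx)}\,v+\oP(v),\label{genbias}\\
\Var_n[\hat m(\bx)]&=\frac{\sigma_1^2(\bx)}{\ell^2(\bx)}\,v+\oP(v).\label{genvar}
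\end{align}
\end{prop}

\subsection{Nadaraya--Watson and local linear type estimators}
\label{sec:main}

The assumptions on the model, the kernel and the bandwidth are these.
\begin{enumerate}
\item[(A1)] At $\bx$, the density $f$ is positive and continuously differentiable, $m_1$ and $m_2$ are twice continuously differentiable, and $\sigma_1^2$ and $\sigma_{12}$ are continuous.
\item[(A2)] $K$ is a bounded, spherically symmetric density that vanishes outside the unit ball. Write $\int\bu\bu^TK(\bu)d\bu=\mu_2(K)\mathbf{I}_d$ and $R(K)=\int K^2$.
\item[(A3)] $\bH$ is a symmetric positive definite matrix with determinant $|\bH|$, such that $\bH\to0$ and $n|\bH|\to\infty$.
\end{enumerate}

\begin{rem}
These conditions follow from those of MFCP, whose errors are independent of the covariate, so that $\sigma_1^2$ and $\sigma_{12}$ are constant. Their formulas are written for an error law that varies with the covariate, and this is allowed here too. Continuity of $\sigma_1^2$ and $\sigma_{12}$ then follows from that of the conditional variances of $\sin\Theta$ and $\cos\Theta$, which they assume, and of the conditional covariance, which their proof uses.
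\end{rem}

Set
\[
N=n|\bH|,\qquad h=[\tr(\bH^2)]^{1/2},\qquad \bU_k=\bH^{-1}(\bX_k-\bx).
\]
Let $\bq(\bu)$ be the vector of monomials of degree at most $p$, beginning with $1$, and let $\be_1=\bq(\mathbf{0})$. A linear change of the covariate does not alter the intercept of a polynomial fit. Thus the estimator of degree $p$, denoted by $\hat m_{\bH}(\bx;p)$, is (\ref{est}) with the least squares weights
\begin{equation}\label{weights}
w_k=\frac1N K(\bU_k)\be_1^T\bS^{-1}\bq(\bU_k),\qquad
\bS=\frac1N\sum_k K(\bU_k)\bq(\bU_k)\bq(\bU_k)^T,
\end{equation}
taken as zero if $\bS$ is singular. The NW and LL estimators correspond to $p=0$ and $p=1$. The equivalent kernel is $K_{(p)}=K\be_1^T\bM^{-1}\bq$, where $\bM=\int K\bq\bq^T$ is positive definite because a nonzero polynomial vanishes only on a null set. By symmetry, $K_{(0)}=K_{(1)}=K$. The next proposition lists the standard properties of the weights that will be used.

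\begin{prop}\label{pro2}
Assume {\rm(A1)--(A3)} and let $p\ge0$. With probability tending to one, $\sum_k w_kQ(\bU_k)=Q(\mathbf{0})$ for all polynomials $Q$ of degree at most $p$. Moreover, for a polynomial $Q$ of any degree,
\[
\sum_k|w_k|=\OP(1),\qquad
N\sum_k w_k^2\toP\frac{R(K_{(p)})}{f(\bx)},\qquad
\sum_k w_kQ(\bU_k)\toP\int QK_{(p)}.
\]
\end{prop}

The leading bias terms found by MFCP are
\begin{align*}
B_0&=\frac12\mu_2(K)\tr[\bH^2\mathcal{H}_m(\bx)]+\frac{\mu_2(K)}{\ell(\bx)f(\bx)}\nabla^Tm(\bx)\bH^2\nabla(\ell f)(\bx),\\
B_1&=\frac12\mu_2(K)\tr[\bH^2\mathcal{H}_m(\bx)]+\frac{\mu_2(K)}{\ell(\bx)}\nabla^Tm(\bx)\bH^2\nabla\ell(\bx).
\end{align*}

\begin{theorem}\label{teo1}
Under {\rm(A1)--(A3)}, for $p=0,1$,
\begin{align}
\Var_n[\hat m_{\bH}(\bx;p)]&=\frac{R(K)\sigma_1^2(\bx)}{N\ell^2(\bx)f(\bx)}+\oP(N^{-1}),\label{var}\\
\E_n[\hat m_{\bH}(\bx;p)-m(\bx)]&=B_p-\frac{R(K)\sigma_{12}(\bx)}{N\ell^2(\bx)f(\bx)}+\rho_p+\oP(h^2+N^{-1}),\label{bias}
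\end{align}
where $\rho_0=\|\bH\nabla m(\bx)\|\,\OP(N^{-1/2})$ and $\rho_1=0$. In particular, if $n|\bH|\tr(\bH^2)\to\infty$, then
\begin{equation}\label{short}
\E_n[\hat m_{\bH}(\bx;p)-m(\bx)]=B_p+\oP[\tr(\bH^2)].
\end{equation}
\end{theorem}

\begin{rem}\label{sharp}
Theorems 1 and 2 of MFCP state {\rm(\ref{var})} and {\rm(\ref{short})} without the condition $Nh^2\to\infty$. However, {\rm(\ref{short})} is false for every bandwidth sequence that satisfies {\rm(A3)} but not this condition. Take $m\equiv\pi/2$ and errors independent of $\bX$, with density
\[
\frac1{2\pi}\Big(1+\frac12\cos\theta+\frac12\sin2\theta\Big).
\]
This model meets their assumptions, with $\ell=1/4$, $\sigma_{12}=1/8$ and $B_p=\rho_p=0$. Along a subsequence on which $Nh^2$ is bounded, $N$ times the bias converges in probability to $-2R(K)/f(\bx)$ by {\rm(\ref{bias})}, whereas {\rm(\ref{short})} would give the limit $0$.
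\end{rem}

\begin{rem}
The condition holds for bandwidths of the optimal order $n^{-1/(d+4)}$. Even without it, {\rm(\ref{bias})} shows that the bias is $B_p+\oP(h^2+N^{-1/2})$. The asymptotic mean squared error of MFCP is therefore correct, up to $\oP(h^4+N^{-1})$, under {\rm(A1)--(A3)} alone.
\end{rem}

\subsection{Polynomials of higher degree}
\label{sec:high}

The error in the first term of (\ref{genbias}) is relative, so Proposition \ref{pro1} applies equally well when the smoothing bias is of higher order. As in MFCP, this is worked out for $d=1$, where $\bH=h$ and $N=nh$. Write $\mu_j(K_{(p)})=\int u^jK_{(p)}(u)du$.

\begin{theorem}\label{teo2}
Let $d=1$ and $p\ge2$, and let $\nu$ be the even number in $\{p+1,p+2\}$. Assume {\rm(A1)--(A3)}, and that $m_1$ and $m_2$ have $\nu$ continuous derivatives near $x$. Then {\rm(\ref{var})} holds with $K_{(p)}$ in place of $K$, and
\[
\E_n[\hat m_h(x;p)-m(x)]=h^\nu\mu_\nu(K_{(p)})\beta_p-\frac{R(K_{(p)})\sigma_{12}(x)}{N\ell^2(x)f(x)}+\oP(h^\nu+N^{-1}),
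\]
where
\[
\beta_p=\frac{r^{(p+1)}(x)}{(p+1)!}\quad(p\text{ odd}),\qquad
\beta_p=\frac{r^{(p+2)}(x)}{(p+2)!}+\frac{r^{(p+1)}(x)f'(x)}{(p+1)!\,f(x)}\quad(p\text{ even}).
\]
\end{theorem}

\begin{rem}
To compare with MFCP, note that $\ell^2r^{(j)}=m_2m_1^{(j)}-m_1m_2^{(j)}$ at $x$. Differentiating $\ell^2m'=m_2m_1'-m_1m_2'$ then gives, at $x$,
\[
r^{(3)}=\frac{(\ell^2m')''+m_2''m_1'-m_1''m_2'}{\ell^2},\qquad
r^{(4)}=\frac{(\ell^2m')'''+2m_2'''m_1'-2m_1'''m_2'}{\ell^2}.
\]
By Leibniz's rule, these are the quantities they write as $m^{(3)}+a$ and $m^{(4)}+b$. The cases $p=2,3$ thus yield the variances in their Theorems 3 and 4 and, when $nh^5\to\infty$, the biases with remainder $\oP(h^4)$. The example in Remark \ref{sharp}, for which $r\equiv0$, shows in the same way that this condition is necessary.
\end{rem}

\section*{Discussion}

To first order, the error of the circular estimator is an ordinary linear smoother applied to the real variables $\sin[\Theta_k-m(\bx)]/\ell(\bx)$. Their regression function is $r$ and their conditional variance at $\bx$ is $\sigma_1^2(\bx)/\ell^2(\bx)$. This explains the resemblance to the Euclidean formulas observed by MFCP, and the term in $\nabla\ell$ is just the product rule applied to $r$. The additional term in $\sigma_{12}$ is the regression analogue of the skewness bias of the sample mean direction, and it vanishes for symmetric errors.

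It matters that $Z$ is expanded around its conditional mean and not around its limit. The remainder then contains no power of the smoothing bias, so the variance formula requires no relation between $h$ and $N$. Since Proposition \ref{pro1} uses only the locality and the size of the weights, it can also be applied to fixed designs and at boundary points.

\section*{Appendix. Proofs}

The two propositions are proved first. Each theorem then follows from a Taylor expansion of $r$.

\begin{proof}[Proof of Proposition \ref{pro1}]
Put $\Delta_k=m(\bX_k)-m(\bx)$. By continuity and the conditions on the weights,
\[
a=\E_nZ=\sum_k w_k\frac{\ell(\bX_k)}{\ell(\bx)}e^{\ii\Delta_k}\toP1.
\]
Choose $\delta\in(0,1/2)$ such that $A(\alpha(1+z))=A(\alpha)+\im\log(1+z)$ whenever $|\alpha-1|\le\delta$ and $|z|\le\delta$. It suffices to work on the event $|a-1|\le\delta$, which depends only on the design and has probability tending to one. Write $Z=a(1+W)$. For a nonrandom constant $C$ and all values of $W$,
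\begin{align}
|A(Z)-A(a)-\im W|&\le C|W|^2,\label{one}\\
|A(Z)-A(a)-\im W+\re W\im W|&\le C|W|^3.\label{two}
\end{align}
Indeed, these bounds follow from the series of the logarithm if $|W|\le\delta$, and from the boundedness of $A$ if $|W|>\delta$.

Now
\[
W=\frac1{\ell(\bx)}\sum_k w_kc_k\eta_k,\qquad
c_k=\frac{e^{\ii\Delta_k}}{a},\qquad
\eta_k=e^{\ii\varepsilon_k}-\ell(\bX_k).
\]
Given the design, the $\eta_k$ are independent, centered and bounded by $2$, with $\E_n[(\im\eta_k)^2]=\sigma_1^2(\bX_k)$ and $\E_n(\re\eta_k\im\eta_k)=\sigma_{12}(\bX_k)$. The $c_k$ depend only on the design, are bounded by $2$, and tend to $1$ in probability, uniformly over the indices with $w_k\ne0$. Hence $\E_nW=0$ and
\[
\E_n[(\im W)^2]=\frac{\sigma_1^2(\bx)+\oP(1)}{\ell^2(\bx)}\,v,\qquad
\E_n(\re W\im W)=\frac{\sigma_{12}(\bx)+\oP(1)}{\ell^2(\bx)}\,v.
\]
Also $\E_n|W|^4\le3[4/\ell(\bx)]^4v^2$, because only the terms of $W^2\overline{W}^2$ whose four indices agree in pairs can have nonzero mean.

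Taking expectations in (\ref{two}), with $\E_n|W|^3\le(\E_n|W|^4)^{3/4}=O(v^{3/2})$, gives
\[
\E_nA(Z)=A(a)-v\,\sigma_{12}(\bx)/\ell^2(\bx)+\oP(v).
\]
For $a$ near $1$, $A(a)=\arctan(\im a/\re a)=[1+\oP(1)]\im a$, so (\ref{genbias}) follows from (\ref{r}). By (\ref{one}) and Minkowski's inequality, the conditional standard deviations of $A(Z)$ and $\im W$ differ by at most $C(\E_n|W|^4)^{1/2}=O(v)$. Their variances therefore differ by $O(v^{3/2})$, which proves (\ref{genvar}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro2}]
Let $\phi$ be a bounded measurable function vanishing outside the unit ball. Then $N^{-1}\sum_k\phi(\bU_k)$ has mean $\int\phi(\bu)f(\bx+\bH\bu)d\bu$ and variance at most $N^{-1}\int\phi^2(\bu)f(\bx+\bH\bu)d\bu$. By Chebyshev's inequality,
\begin{equation}\label{lln}
\frac1N\sum_k\phi(\bU_k)=\int\phi(\bu)[f(\bx)+\bu^T\bH\nabla f(\bx)]d\bu+o(h)+\OP(N^{-1/2}).
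\end{equation}
In particular $\bS\toP f(\bx)\bM$, so $\bS$ is invertible with probability tending to one. In that case $\sum_k w_k\bq(\bU_k)^T=\be_1^T\bS^{-1}\bS=\bq(\mathbf{0})^T$, which is the first claim. Furthermore, uniformly in $k$,
\[
Nw_k=K_{(p)}(\bU_k)/f(\bx)+\oP(1)K(\bU_k).
\]
Substituting this in the three sums and applying (\ref{lln}) proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo1}]
If $w_k\ne0$, then $\|\bX_k-\bx\|\le h$. So, by Proposition \ref{pro2}, Proposition \ref{pro1} applies with $Nv\toP R(K)/f(\bx)$. This gives (\ref{var}) and the term in $\sigma_{12}$, and only $\sum_k w_kr(\bX_k)$ remains to be computed. With $\ell$, $f$ and all derivatives evaluated at $\bx$, the definition of $r$ gives
\[
r(\bx+\bt)=\Big[1+\frac{\bt^T\nabla\ell}{\ell}+o(\|\bt\|)\Big]
\Big[\bt^T\nabla m+\frac12\bt^T\mathcal{H}_m\bt+o(\|\bt\|^2)\Big].
\]
Multiply out and put $\bt=\bH\bU_k$. Since $\sum_k w_k\bU_k\bU_k^T\toP\mu_2(K)\mathbf{I}_d$ and $\sum_k|w_k|=\OP(1)$,
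\[
\sum_k w_kr(\bX_k)=(\bH\nabla m)^T\sum_k w_k\bU_k+B_1+\oP(h^2).
\]
For $p=1$, $\sum_k w_k\bU_k=\mathbf{0}$. For $p=0$, (\ref{lln}) gives
\[
\sum_k w_k\bU_k=\frac{\sum_kK(\bU_k)\bU_k}{\sum_kK(\bU_k)}
=\mu_2(K)\frac{\bH\nabla f}{f}+\oP(h)+\OP(N^{-1/2}),
\]
where the first term turns $B_1$ into $B_0$ and the last one produces $\rho_0$. As $B_p=O(h^2)$, the factor $1+\oP(1)$ in (\ref{genbias}) is absorbed by the remainders, and (\ref{bias}) follows. Finally, if $Nh^2\to\infty$, both $N^{-1}$ and $hN^{-1/2}$ are $o(h^2)$, which gives (\ref{short}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}]
Propositions \ref{pro1} and \ref{pro2} again give the variance and the term in $\sigma_{12}$. Since $r(x)=0$ and the weights reproduce polynomials of degree at most $p$, Taylor's formula yields
\[
\sum_k w_kr(X_k)=\sum_{j=p+1}^{\nu}\frac{h^jr^{(j)}(x)}{j!}\sum_k w_kU_k^j+\oP(h^\nu).
\]
Here $\sum_k w_kU_k^\nu\toP\mu_\nu(K_{(p)})$, which settles the case of odd $p$.

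For even $p$, let $T(u)$ be $u^{p+1}$ minus its orthogonal projection in $L^2(K(u)du)$ onto the polynomials of degree at most $p$, so that $\int K\bq T=\mathbf{0}$. As $K$ is even, this projection is odd, and so has degree at most $p-1$. Thus $T(u)-u^{p+1}$ and $uT(u)-u^{p+2}$ both have degree at most $p$ and vanish at $0$. By Proposition \ref{pro2} and (\ref{lln}),
\begin{align*}
\sum_k w_kU_k^{p+1}&=\sum_k w_kT(U_k)=\be_1^T\bS^{-1}\frac1N\sum_kK(U_k)\bq(U_k)T(U_k)\\
&=h\,\frac{f'(x)}{f(x)}\int uT(u)K_{(p)}(u)du+\oP(h)+\OP(N^{-1/2}).
\end{align*}
The integral equals $\mu_{p+2}(K_{(p)})$, because $\int K_{(p)}\bq^T=\bq(0)^T$. The last remainder contributes $\OP(h^{p+1}N^{-1/2})$ to the bias. For $p\ge2$ this is $\oP(h^\nu+N^{-1})$, since $h^{p+1}N^{-1/2}\le h^{p/2}(h^{p+2}+N^{-1})$.
\end{proof}

\end{document}
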